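# WHEN TWO SNAPSHOTS SUFFICE: MAXIMUM LIKELIHOOD THRESHOLDS OF COMPLEX GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many snapshots are needed for the maximum likelihood estimate (MLE) of a proper complex Gaussian graphical model (CGGM) to exist. For real data, two samples suffice only when the graph is a forest. We prove that two complex snapshots suffice almost surely if and only if every set of $k\ge2$ nodes spans at most $(3k-4)/2$ edges. With $m$ attributes per node, the same condition decides whether $2m$ snapshots suffice. For time series, we characterize the graphs for which two data segments yield an estimate at all frequencies simultaneously. These conditions are parameter counts. For every sample size above two, we show that counting parameters is neither necessary nor sufficient on general graphs.

**Keywords:** Complex Gaussian graphical models; maximum likelihood threshold; graph rigidity; spectral estimation.

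## 1. INTRODUCTION

Let $x\sim\mathcal N_c(0,\Sigma)$ be a proper complex Gaussian vector indexed by the nodes of a graph $G$. It obeys the CGGM of $G$ if $\Omega=\Sigma^{-1}$ vanishes at every pair of distinct nonadjacent nodes [1]. Such models describe the Fourier coefficients of a stationary time series with conditional independence graph $G$ [2]. There the sample size $n$ is the number of segments or tapers per frequency, and increasing it costs resolution.

Tugnait [3] studies CGGMs having more unknowns than samples. For $p$ nodes and $s$ edges, he obtains a consistent and sparsistent local minimizer of the likelihood with the smoothly clipped absolute deviation (SCAD) penalty when $n\gg(p+s)\ln p$. Penalized spectral estimators are also analyzed in [4, 5]. The purpose of SCAD is to leave the selected entries unshrunk, and a solution that does so is the MLE of the selected graph. This raises a basic question: which graphs can be fitted at all from $n$ complex snapshots?

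For real data the question goes back to Dempster [6]. The least $n$ giving almost sure existence is called the maximum likelihood threshold [7–12]. It is at most two exactly for forests [7, 9], and at most three exactly for graphs satisfying Laman's count [11]. The clique and chordal-cover bounds of [7] carry over to complex data, but with two snapshots they guarantee existence only for forests. We know of no earlier result separating the complex threshold from the real one.

In this paper we solve the two-snapshot problem completely. The admissible graphs can have up to 50% more edges than a forest, and they include every planar graph of girth at least six. We also solve its frequency-domain version, in which the estimate must exist along a whole curve of data matrices. Finally, we show that the difference between the real and complex thresholds is unbounded.

Sec. 2 fixes notation and recalls the existence criterion. Theorems 1–3 are stated in Sec. 3 and proved in Secs. 4–6. Sec. 7 works out an example.

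## 2. PRELIMINARIES AND BACKGROUND

### 2.1. Notation

Let $G=(V,\mathcal E)$ be a simple graph with $p$ nodes, and let $e(W)$ count the edges inside $W\subseteq V$. We write $\mathbb H_k$ for the real vector space of Hermitian $k\times k$ matrices. The subspace $\mathbb H(G)\subseteq\mathbb H_p$ consists of the matrices vanishing at distinct nonadjacent pairs, and has dimension $p+2|\mathcal E|$.

The data matrix is $X=[x(0)\ \cdots\ x(n-1)]\in\mathbb C^{p\times n}$. Its row at node $v$ is $x_v$, its rows in $B\subseteq V$ form $X_B$, and its column space is $\operatorname{col}X$. Ranks and nullities of complex matrices are over $\mathbb C$. Dimensions of semialgebraic sets are real.

We call $X$ *generic* if its $2np$ real coordinates are algebraically independent over $\mathbb Q$. We call it *nearly generic* if their transcendence degree is at least $2np-1$. Both properties pass to subsets of rows, and almost every $X$ is generic. We use two standard facts (see [13] for background).

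**(F1)** The dimension of a semialgebraic set defined over a finitely generated subfield of $\mathbb R$ is the largest transcendence degree of its points over that field.

**(F2)** Consider a linear system whose coefficients are polynomials over $\mathbb Q$ in the coordinates of $X$. Near a generic $X$, its solution space has a basis of rational functions. A rank computed from such bases is the same at all generic points, and is no larger at nearby points.

By (F1), the rows of a nearly generic $X\in\mathbb C^{p\times2}$ are nonzero and pairwise linearly independent.

### 2.2. Constrained Log-Likelihood

With $\hat\Sigma=XX^H/n$, the MLE minimizes

$$\mathcal L(\Omega)=\operatorname{tr}(\hat\Sigma\Omega)-\ln\det\Omega,\qquad \Omega\in\mathbb H(G),\quad \Omega\succ0. \tag{1}$$

A *stress* of $G$ at $X$ is a matrix $K\in\mathbb H(G)$ with $KX=0$. Let $\mathcal F_n(G)$ be the set of $X$ having a nonzero positive semidefinite (PSD) stress. This set is semialgebraic over $\mathbb Q$. The real version of the following criterion is well known [10, 11].

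**Lemma 1:** The MLE exists, and is then unique, if and only if $X\notin\mathcal F_n(G)$. •

*Proof:* A nonzero PSD stress $K$ gives $\mathcal L(I+tK)\to-\infty$. If there is none, compactness gives $c>0$ with $\operatorname{tr}(\hat\Sigma\Omega)\ge c\operatorname{tr}\Omega$ for all PSD $\Omega\in\mathbb H(G)$. The strictly convex function (1) then has compact sublevel sets. ■

The *complex threshold* $\nu_{\mathbb C}(G)$ is the least $n$ for which $\mathcal F_n(G)$ has measure zero. The true covariance $\Sigma\succ0$ plays no role in it. We write $\nu_{\mathbb R}(G)$ for the real threshold.

**Remark 1:** The cost in [3] is $2\mathcal L(\Omega)+\sum_{u\ne v}P_\lambda(|\Omega_{uv}|)$, where $P_\lambda$ is constant beyond $a\lambda$. Suppose a local minimizer has graph $G$ and all its edge entries exceed $a\lambda$ in modulus. The penalty is then locally constant on $\mathbb H(G)$, so by convexity this minimizer solves (1). Thus, when $X\in\mathcal F_n(G)$, no tuning of SCAD produces an unshrunk solution with graph $G$. □

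## 3. THEORETICAL ANALYSIS

We use two conditions on the graph.

**(C1)** $2e(W)\le3|W|-4$ whenever $|W|\ge2$.

**(C2)** $2e(W)\le3|W|-5$ whenever $|W|\ge3$.

Condition (C1) is the case $n=2$ of

$$|W|+2e(W)\le 2n|W|-n^2\qquad\text{whenever }|W|\ge n. \tag{2}$$

The left side counts the real parameters of the model on $W$. The right side is the dimension of the set of sample covariances of rank $n$ on $W$.

The $m$-attribute graph $G[m]$ replaces each node by a clique of size $m$, and joins two cliques completely when their nodes are adjacent. Thus $G[1]=G$.

**Theorem 1 (Existence):** Let $G$ have at least one edge, and let $m\ge1$. Then $\nu_{\mathbb C}(G[m])\ge2m$, with equality if and only if (C1) holds. In particular, the MLE from two snapshots exists almost surely under (C1), and fails to exist with positive probability otherwise. •

For the frequency-domain problem, let $y(0),\dots,y(nL-1)\in\mathbb R^p$, $L\ge4$, have an everywhere positive joint density. A stationary Gaussian series with nonsingular spectral density is an example. Let $X(\omega)$ have columns

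$$\frac1{\sqrt L}\sum_{t=0}^{L-1}y(kL+t)e^{-\mathrm i\omega t},\qquad k=0,\dots,n-1. \tag{3}$$

Let $\nu^*(G)$ be the least $n$ such that, almost surely, the MLE based on $X(\omega)$ exists for *every* $\omega\in(0,\pi)$.

**Theorem 2 (Existence at all frequencies):** For every graph, $\nu^*(G)\in\{\nu_{\mathbb C}(G),\nu_{\mathbb C}(G)+1\}$. If $G$ has at least one edge, then $\nu^*(G)=2$ if and only if (C2) holds. •

**Theorem 3 (Limits of counting):** Every bipartite graph satisfies $\nu_{\mathbb C}(G)\le\lceil\sqrt p\,\rceil$. For each $n\ge3$, condition (2) is neither necessary nor sufficient for $\nu_{\mathbb C}(G)\le n$. •

**Remark 2:** Since $3|W|-2e(W)$ is submodular, (C1) and (C2) can be tested in polynomial time. By Euler's formula, planar graphs of girth at least six satisfy both. These include honeycomb lattices of arbitrarily large treewidth.

For the complete bipartite graph with $k\ge2$ nodes per side, $\nu_{\mathbb R}$ is the least $n$ with $n(n+1)/2\ge2k$ [10]. Hence $\nu_{\mathbb R}\sim2\sqrt k$, whereas Theorem 3 gives $\nu_{\mathbb C}\le\lceil\sqrt{2k}\,\rceil$. □

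**Remark 3:** Theorem 1 determines $\nu_{\mathbb C}$ for every graph satisfying Laman's count, namely $e(W)\le2|W|-3$ for $|W|\ge2$. Such a graph has no nonzero real symmetric stress at almost every real $X\in\mathbb R^{p\times3}$ [9, 14]. A Hermitian stress at such an $X$ is therefore purely imaginary and has zero diagonal. If it were nonzero, the count would give a nonzero row with at most three nonzero entries, contradicting the independence of any three rows of $X$. So $K\mapsto KX$ is injective at one point, and hence generically. It follows that $\nu_{\mathbb C}\le3$, and (C1) decides between two and three when there is an edge. □

## 4. PROOF OF THEOREM 1

The induction requires objects more general than graphs. Ours are modeled on the body-and-hinge frameworks of rigidity theory [15, 16]. The count (C1) also occurs there, for parallel redrawings in three dimensions [16]. Until the last step, $n=2$.

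### 4.1. Frameworks

A *framework* $\mathcal B$ is a nonempty finite family of finite node sets, called *blocks*. Repeated and empty blocks are allowed, and subfamilies are always nonempty. Let $V(\mathcal B)$ be the union of the blocks, and let $d_v$ be the number of blocks containing $v$. A node with $d_v\ge2$ is a *pin*. Define

$$\delta(\mathcal B)=4(|\mathcal B|-1)-3\sum_{v\in V(\mathcal B)}(d_v-1). \tag{4}$$

We call $\mathcal B$:

- *sparse* if every subfamily has $\delta\ge0$;
- *strictly sparse* if every subfamily with at least two blocks has $\delta\ge1$;
- *critical* if $\delta(\mathcal B)<0$ and every smaller subfamily has $\delta\ge0$.

For a family of edges, $\delta=3|V(\mathcal B)|-4-2|\mathcal B|$. So (C1) says that $\mathcal E$ is sparse, and (C2) says that it is strictly sparse.

The *contraction* $\mathcal B/\mathcal A$ replaces a subfamily $\mathcal A$ by the single block $V(\mathcal A)$. If the block $B$ contains $q_B$ pins, (4) gives

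$$\delta(\mathcal B/\mathcal A)=\delta(\mathcal B)-\delta(\mathcal A),\qquad \delta(\mathcal B\setminus\{B\})=\delta(\mathcal B)-4+3q_B. \tag{5}$$

In particular, every block of a critical framework has at least two pins.

**Lemma 2:** Let $\mathcal B$ be sparse or critical, with $b\ge3$ blocks, each having at least two pins. Then some node $v$ lies in exactly two blocks $B_1,B_2$, and $B_1\cap B_2=\{v\}$.

Form $\mathcal B^-$ by deleting $v$ from both blocks. Form $\mathcal B^+$ by replacing both with $B^+=(B_1\cup B_2)\setminus\{v\}$. Then $\delta(\mathcal B^-)=\delta(\mathcal B)+3$, $\delta(\mathcal B^+)=\delta(\mathcal B)-1$, and the following hold.

(i) $\mathcal B^-$ is sparse or critical. It inherits sparsity and strict sparsity from $\mathcal B$.

(ii) If $\mathcal B$ is strictly sparse, then $\mathcal B^+$ is sparse. If $\mathcal B$ is sparse, then either $\mathcal B^+$ is sparse, or it has a critical subfamily $\mathcal A$ with $\delta(\mathcal A)=-1$ and $\mathcal B^+/\mathcal A$ sparse.

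(iii) If $\mathcal B$ is critical, successive contractions of critical subfamilies reduce $\mathcal B^+$ to one block. •

*Proof:* Suppose every pin has $d_v\ge3$, so that $3(d_v-1)\ge2d_v$. Let $q\ge2$ be the least number of pins in a block. Then $\delta(\mathcal B)\le4(b-1)-2bq$. By (5), removing a block with $q$ pins leaves

$$\delta\le-(2b-3)(q-2)-2<0,$$

a contradiction. So $v$ exists. The inequality $\delta(\{B_1,B_2\})=4-3|B_1\cap B_2|\ge0$ gives $B_1\cap B_2=\{v\}$.

Deleting $v$ adds three to $\delta$ for subfamilies containing both blocks, and changes no other value. This proves (i).

A subfamily of $\mathcal B^+$ containing $B^+$ has $\delta$ one less than the corresponding subfamily of $\mathcal B$. Subfamilies avoiding $B^+$ have $\delta\ge0$. Together with (5), this proves (ii).

For (iii), suppose that a subfamily $\mathcal A\ne\mathcal B^+$ containing $B^+$ has been reduced to one block, starting from $\mathcal A=\{B^+\}$. We have $\delta(\mathcal A)\ge-1$ and $\delta(\mathcal B^+)\le-2$, so $\delta(\mathcal B^+/\mathcal A)<0$. Hence $\mathcal B^+/\mathcal A$ has a critical subfamily, which must contain the contracted block. Contract it and repeat. ■

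### 4.2. Counting Motions

A *motion* of $\mathcal B$ at $X$ assigns a matrix $A_B\in\mathbb H_2$ to each block so that

$$x_vA_B=x_vA_{B'}\qquad\text{for }v\in B\cap B'. \tag{6}$$

Constant assignments are motions, so the space of motions has dimension $4+f(\mathcal B)$ with $f\ge0$. For $x_v\ne0$, the Hermitian solutions of $x_vA=0$ are the real multiples of

$$R_v=\|x_v\|^2I-x_v^Hx_v .$$

As $x_v$ varies, these matrices span $\mathbb H_2$. Node $v$ imposes $3(d_v-1)$ real equations, so

$$\sigma(\mathcal B):=f(\mathcal B)-\delta(\mathcal B)\ge0.$$

If $f(\mathcal A)=0$, every motion is constant on $\mathcal A$, and therefore $f(\mathcal B)=f(\mathcal B/\mathcal A)$.

**Lemma 3:** Let $X$ be nearly generic on $V(\mathcal B)$.

(a) If $\mathcal B$ is critical, then $f(\mathcal B)=0$.

(b) If $\mathcal B$ is sparse, then $\sigma(\mathcal B)\le1$. If, in addition, $X$ is generic or $\mathcal B$ is strictly sparse, then $\sigma(\mathcal B)=0$. •

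*Proof:* We induct on the number of blocks, and then on their total size. One block is trivial. Two blocks sharing $k$ nodes have $\delta=4-3k$ and $f=\max(\delta,0)$. Removing a block with $q_B\le1$ pins lowers both $f$ and $\delta$ by $4-3q_B$. We may therefore assume that Lemma 2 applies. Superscripts $\pm$ refer to $\mathcal B^\pm$.

Put

$$D=\{A_{B_1}-A_{B_2}:\ (A_B)\text{ is a motion of }\mathcal B^-\}\subseteq\mathbb H_2 . \tag{7}$$

This subspace does not depend on $x_v$. Motions of $\mathcal B^+$ are those of $\mathcal B^-$ with difference zero. Motions of $\mathcal B$ are those with difference in $\mathbb RR_v$. Hence

$$\dim D=f^--f^+,\qquad f=f^++\dim(D\cap\mathbb RR_v).$$

Call $X$ *exceptional* if $R_v\in D\ne\mathbb H_2$. If $X$ is not exceptional, then

$$f=\max(f^+,f^--3),\qquad \sigma=\max(\sigma^+-1,\sigma^-). \tag{8}$$

If $X$ is exceptional, $x_v$ satisfies a nontrivial polynomial equation over the field generated by the other rows. So $X$ is not generic, and the other rows are generic.

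Moreover, $\dim D=3$ in this case. Indeed, the determinant on $\mathbb H_2$ has signature $(1,3)$, so a subspace of dimension at most two contains at most two lines of singular matrices. If $\dim D\le2$, then $x_v$ would lie on one of two complex lines determined by the other rows. By (F1), this contradicts near genericity. Thus, in the exceptional case,

$$f^-=f^++3,\qquad \sigma=\sigma^+=\sigma^-+1. \tag{9}$$

(a) Lemma 2(iii) and induction give $f^+=0$. If $\mathcal B^-$ is critical, then $f^-=0$. If it is sparse, then $f^-=\delta+3+\sigma^-\le2+\sigma^-$. So $f^-\le3$ always, and $f^-\le2$ when the other rows are generic. This excludes (9), and (8) gives $f=0$.

(b) Let $\epsilon=0$ if $X$ is generic, and $\epsilon=1$ otherwise. Induction gives $\sigma^-\le\epsilon$. It also gives $\sigma^+\le\epsilon$ when $\mathcal B^+$ is sparse. Otherwise, Lemma 2(ii) and part (a) give

$$\sigma^+=\sigma(\mathcal B^+/\mathcal A)+1\le\epsilon+1.$$

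So (8) yields $\sigma\le\epsilon$. In the exceptional case $\sigma^-=0$, and (9) yields $\sigma=1=\epsilon$.

If $\mathcal B$ is strictly sparse, then $\sigma^-=0$ and $\sigma^+\le1$, with $\sigma^+=0$ when the other rows are generic. This excludes (9), and (8) gives $\sigma=0$. ■

To relate motions to stresses, assume from now on that all blocks have at least two nodes and that the rows of $X$ are pairwise independent. Let $G(\mathcal B)$ be the union of the complete graphs on the blocks. Consider the map

$$(K_B)_{B\in\mathcal B}\longmapsto\sum_BK_BX, \tag{10}$$

where $K_B$ is Hermitian and supported on $B\times B$. The sums $\sum_BK_B$ fill $\mathbb H(G(\mathcal B))$.

Use the inner product $\operatorname{Re}\operatorname{tr}(F^HM)$. A matrix $F$ is orthogonal to all $K_BX$ if and only if $F_BX_B^H+X_BF_B^H=0$. Since $X_B$ has rank two, this says that

$$F_B=\mathrm iX_BA_B\quad\text{for a unique }A_B\in\mathbb H_2. \tag{11}$$

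So the orthogonal complement of the range of (10) is isomorphic to the space of motions. The map (10) therefore has real rank

$$4|V(\mathcal B)|-4-f(\mathcal B). \tag{12}$$

When $f=0$, its range is $\{M: X^HM\text{ is Hermitian}\}$, which contains $NX$ for every Hermitian $N$.

### 4.3. Positive Semidefinite Stresses

Call a graph *good* if, for all $X$ in some nonempty open set, it has a PSD stress with kernel $\operatorname{col}X$. Call $\mathcal B$ good if $G(\mathcal B)$ is good.

Lemma 4 is a complex two-snapshot counterpart of the theorem of Connelly, Gortler and Theran [17]. Lemma 5 differentiates a generic stress, a technique from global rigidity [18].

**Lemma 4:** If a graph with at least one edge has a stress of nullity two at a generic $X$, then it is good. •

*Proof:* Let $K$ be the stress, $B$ an edge, and $U=V\setminus B$. Since $X^HK=0$ and $X_B$ is invertible, the rows of $K$ in $B$ are combinations of those in $U$. If $K_{UU}z=0$, the extension of $z$ by zero therefore lies in $\ker K=\operatorname{col}X$. It vanishes on $B$, so $z=0$. Hence $K_{UU}$ is invertible, and

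$$X_U=-K_{UU}^{-1}K_{UB}X_B. \tag{13}$$

View (13) as a rational map $(K_{UU},K_{UB},X_B)\mapsto X$, where the two blocks of $K$ range over all matrices with the permitted pattern. Its image contains a generic point, so it has positive measure. By Sard's theorem its differential is onto somewhere, and hence on a dense set. In particular, it is onto at a point with $K_{UU}\succ0$ and $X_B$ invertible.

Near that point, set $K_{BB}=K_{UB}^HK_{UU}^{-1}K_{UB}$, which is permitted because $B$ is an edge. This gives a PSD stress of nullity two for an open set of $X$. ■

**Lemma 5:** If a 2-connected graph has a stress of nullity at most three at a generic $X$, then it has one of nullity two. •

*Proof:* Suppose the least nullity is three, attained by $K$. Let the columns of $Z=[X\ z]$ span $\ker K$. By (F2), all stresses at nearby points have nullity at least three. For any smooth curve of such stresses with $K(0)=K$, taking a Schur complement gives

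$$Z^H\dot K(0)Z=0. \tag{14}$$

We claim that no $N\in\mathbb H(G)$ satisfies $Z^HNZ=\operatorname{diag}(0,0,1)$. Such an $N$ would have $Z^HNX=0$, so $NX=-KY$ for some $Y$. Choose a smooth curve of stresses $K(t)$ at $X+tY$. Differentiation gives $\dot K(0)X=NX$, so $N-\dot K(0)$ is a stress at $X$. Apply (14) to $K(t)$ and to $K+t(N-\dot K(0))$. Adding the results gives $Z^HNZ=0$, a contradiction.

Thus the map $N\mapsto Z^HNZ$ from $\mathbb H(G)$ to $\mathbb H_3$ is not onto. A nonzero $Q\in\mathbb H_3$ orthogonal to its range satisfies

$$z_uQz_v^H=0\qquad\text{if }u=v\text{ or }\{u,v\}\in\mathcal E,$$

where $z_u$ denotes a row of $Z$. These rows are pairwise independent and span $\mathbb C^3$. There are three cases.

- If $Q$ has rank three, it cannot vanish on the plane spanned by the two rows of an edge.
- If $Q$ has rank one, all the rows lie in its two-dimensional null space.
- If $Q$ has rank two, at most one row lies in its null line. In the two-dimensional quotient by that line, a nonzero isotropic vector is orthogonal only to its own multiples. The remaining nodes form a connected graph, so their images are proportional. All the rows therefore lie in a plane.

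Each case is impossible. ■

**Lemma 6:** Every critical framework is good. •

*Proof:* Define

$$\mathcal P(\mathcal B)=\{z:\ z_B\in\operatorname{col}X_B\text{ for every }B\in\mathcal B\}.$$

Let $\Pi_B$ be the orthogonal projector onto $(\operatorname{col}X_B)^\perp$ in $\mathbb C^B$, extended by zeros. Then $\sum_B\Pi_B$ is a PSD stress with kernel $\mathcal P(\mathcal B)$. So one block is good, as are two blocks sharing at least two nodes. We need three observations.

*(O1)* Let $K_0\succeq0$ have kernel $\mathcal P$, and let $K$ be Hermitian. For large $t$, the nullity of $K+tK_0$ is at most that of the Hermitian form $K$ restricted to $\mathcal P$. Indeed, the Schur complement on $\mathcal P$ converges to that form.

*(O2)* If $\mathcal B$ is good, then at every generic $X$ some stress restricts to a form of nullity two on $\mathcal P(\mathcal B)$. A PSD stress of nullity two does so at one generic point, and (F2) gives the rest.

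*(O3)* If $\mathcal A\subseteq\mathcal B$ is critical and good, and $\mathcal B/\mathcal A$ is good, then $\mathcal B$ is good.

To prove (O3), choose a generic $X$ at which $\mathcal A$ has a PSD stress $K_1$ of nullity two on $V(\mathcal A)$. Take a stress of $\mathcal B/\mathcal A$ as in (O2), written as a sum over blocks. Since $f(\mathcal A)=0$, its term on $V(\mathcal A)$ can be replaced by an element of $\mathbb H(G(\mathcal A))$ having the same product with $X$. The result is a stress of $G(\mathcal B)$ with the same form on $\mathcal P(\mathcal B/\mathcal A)$. Now apply (O1) with $K_0=K_1+\sum_{B\notin\mathcal A}\Pi_B$, followed by Lemma 4.

We now induct on the number of blocks. Let $\mathcal B$ be critical with at least three blocks, and apply Lemma 2. By Lemma 2(iii), induction and (O3), $\mathcal B^+$ is good. Fix generic rows $x_u$ for $u\ne v$. The proof of Lemma 3(a) shows that $\dim D\le2$.

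*Step 1: a family of linear constraints.* Let $\mathcal T$ be the kernel of (10) for $\mathcal B^+$. For $A\in\mathbb H_2$, let $F_A$ have rows $\mathrm ix_uA$ on $B_1\setminus\{v\}$ and zero rows elsewhere. Define

$$\mu_A\big((K_B)\big)=\operatorname{Re}\operatorname{tr}(F_A^HK_{B^+}X).$$

Suppose $\mu_A$ vanishes on $\mathcal T$. Then, as a functional on all tuples $(K_B)$, it equals $\operatorname{Re}\operatorname{tr}(F^H\sum_BK_BX)$ for some $F$. By (11), $F=\mathrm iXA_B$ on each block $B\ne B^+$, and $F-F_A=\mathrm iXA'$ on $B^+$.

Assigning $A'+A$ to $B_1\setminus\{v\}$ and $A'$ to $B_2\setminus\{v\}$ completes a motion of $\mathcal B^-$. Hence $A\in D$. It follows that the linear map $A\mapsto\mu_A|_{\mathcal T}$ has rank at least two.

*Step 2: choosing $x_v$.* By (O2), the determinant of the form $\sum_BK_B$ on $\mathcal P(\mathcal B^+)/\operatorname{col}X$ is a nonzero polynomial on $\mathcal T$. It has finitely many linear factors. By Step 1, the matrices $A$ for which $\mu_A|_{\mathcal T}$ is a multiple of a given factor form a subspace smaller than $\mathbb H_2$.

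For almost every $x_v$, the matrix $R_v$ avoids all these subspaces and $X$ is generic. The determinant then does not vanish identically on the kernel of $\mu_{R_v}|_{\mathcal T}$. Choose $(K_B)\in\mathcal T$ with nonzero determinant and $\mu_{R_v}((K_B))=0$.

*Step 3: splitting the merged block.* The motions of $\{B_1,B_2\}$ are the pairs $(A+tR_v,A)$. The condition $\mu_{R_v}((K_B))=0$ therefore puts $K_{B^+}X$ in the range of (10) for these two blocks. Replace $K_{B^+}$ by a sum $K_{B_1}+K_{B_2}$ having the same product with $X$. This gives a stress $K$ of $G(\mathcal B)$.

For $z\in\mathcal P(\mathcal B)$, write $z_{B_r}=X_{B_r}c_r$, $r=1,2$. Then $x_v(c_1-c_2)=0$, so the subspace where $c_1=c_2$ has complex codimension at most one. That subspace is identified with $\mathcal P(\mathcal B^+)$, and the replacement leaves the form on it unchanged. Hence $K$ has nullity at most three on $\mathcal P(\mathcal B)$. By (O1), $G(\mathcal B)$ has a stress of nullity at most three.

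Finally, $G(\mathcal B)$ is 2-connected. Otherwise its blocks would split into two subfamilies sharing at most one node, and (4) would give $\delta(\mathcal B)\ge1$. Lemmas 5 and 4 complete the induction. ■

### 4.4. Completion of the Proof

*Proof of Theorem 1:* The graph $G[m]$ contains a clique of size $2m$. If $n<2m$, some nonzero row vector $w$ supported on it has $wX=0$, and $w^Hw$ is a PSD stress. So $\nu_{\mathbb C}(G[m])\ge2m$.

Every element of $\mathbb H(G[m])$ is uniquely $\sum_rK_r\otimes H_r$, where $K_r\in\mathbb H(G)$ and $H_1,\dots,H_{m^2}$ is a fixed basis of $\mathbb H_m$. This basis is also independent over $\mathbb C$. The sum is therefore a stress at $X\otimes I_m$ if and only if every $K_r$ is a stress at $X$.

Suppose (C1) holds, and let $X$ be generic. Isolated nodes carry no stress and can be ignored. By (12), the stress space of $G$ has dimension

$$(p+2|\mathcal E|)-(4p-4-f(\mathcal E))=\sigma(\mathcal E). \tag{15}$$

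This is zero by Lemma 3. So $K\mapsto KY$ is injective on $\mathbb H(G[m])$ at $Y=X\otimes I_m$, and hence at almost every $Y$. Thus $\nu_{\mathbb C}(G[m])=2m$.

Suppose (C1) fails. Then some subgraph $G'$, say on $k\ge3$ nodes, has a critical edge set. By Lemma 6, it has a PSD stress $K$ of rank $k-2$ at a generic $X$.

By Lemma 3(a) and (12), the map $N\mapsto NY$ on $\mathbb H(G'[m])$ has real rank $m^2(4k-4)$ at $Y=X\otimes I_m$. No $Y$ of full column rank gives a larger value, because $Y^HNY$ is Hermitian. The stress space therefore varies continuously near this point.

So every nearby $Y$ has a stress close to $K\otimes I_m$. This stress has $m(k-2)$ positive eigenvalues and nullity at least $2m$, so it is nonzero and PSD. Extending it by zeros shows that $\mathcal F_{2m}(G[m])$ contains an open set. ■

## 5. PROOF OF THEOREM 2

**Lemma 7:** The MLE based on (3) exists at all $\omega\in(0,\pi)$ almost surely if and only if $\mathcal F_n(G)$ has codimension at least two. •

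*Proof:* A real polynomial of degree at most three can have any prescribed value and derivative at a nonreal point. So for each $\omega\in(0,\pi)$, the linear map from the record $y$ to $(X(\omega),X'(\omega))$ is onto.

Suppose the codimension is at least two. The semialgebraic set of pairs $(y,e^{-\mathrm i\omega})$ with $X(\omega)\in\mathcal F_n(G)$ then has codimension at least two. Its projection to the space of records has measure zero.

Otherwise, $\mathcal F_n(G)$ contains a piece of a smooth hypersurface. Choose a record whose curve $X(\omega)$ crosses it transversally. By the implicit function theorem, the curves of all nearby records also meet it. These records have positive probability. ■

*Proof of Theorem 2:* Clearly $\nu^*\ge\nu_{\mathbb C}$. Let $X$ be nearly generic with $\nu_{\mathbb C}+1$ columns. Deleting a suitable column leaves a generic matrix, which has no nonzero PSD stress. So $X$ has none either. By (F1) and Lemma 7, $\nu^*\le\nu_{\mathbb C}+1$.

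Under (C2), Lemma 3(b) and (15) show that no nearly generic $X\in\mathbb C^{p\times2}$ has a nonzero stress. So $\mathcal F_2(G)$ has codimension at least two, and $\nu^*=2$. If (C1) fails, Theorem 1 gives $\nu^*>2$.

It remains to treat a graph satisfying (C1) but not (C2). Choose a minimal family $\mathcal B$ of at least two edges with $\delta(\mathcal B)=0$. It has at least three edges, and by (5) each has two pins. Lemma 2 gives a node $v$ with exactly two neighbors $a,b$ in $\mathcal B$. These are nonadjacent, because a triangle violates (C1).

The family $\mathcal B^+$ replaces the two edges at $v$ by $\{a,b\}$. It is critical, by minimality of $\mathcal B$. By Lemma 6, for a set of positive measure of generic rows $(x_u)_{u\ne v}$, it has a nonzero PSD stress $K$. We have $K_{ab}\ne0$, since $G$ has no nonzero stress at generic data.

Choose any $\alpha,\beta\in\mathbb C$ with $\bar\alpha\beta=-tK_{ab}$ for some $t>0$, and put

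$$x_v=\alpha x_a+\beta x_b .$$

Let $w$ have entries $\alpha,\beta,-1$ at $a,b,v$, and zeros elsewhere. The matrix $tK+w^Hw$ is nonzero and PSD, annihilates $X$, and vanishes at $(a,b)$. Hence $X\in\mathcal F_2(G)$.

These choices of $x_v$ form a set of real dimension three in $\mathbb C^2$. So $\mathcal F_2(G)$ has codimension at most one, and Lemma 7 gives $\nu^*>2$. ■

## 6. PROOF OF THEOREM 3

We first use the Hermitian form of an identity for bipartite frameworks [19, 10]. Let $G$ have sides $U$ and $W$, and let $J$ be diagonal with entries $1$ on $U$ and $-1$ on $W$. For a stress $K$, the equation $X^H(JK+KJ)X=0$ reads

$$\sum_{u\in U}K_{uu}\,x_u^Hx_u=\sum_{u\in W}K_{uu}\,x_u^Hx_u . \tag{16}$$

Rank-one matrices span $\mathbb H_n$. So if $p\le n^2$, the matrices $x_u^Hx_u$ are generically independent. Every stress then has zero diagonal, and every PSD stress is zero. This proves the first assertion.

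*Condition (2) is not necessary.* Take a complete bipartite graph on $n^2$ nodes with sides as equal as possible. It has $\nu_{\mathbb C}\le n$. On the full node set, the left side of (2) exceeds the right by at least $(n^2(n-2)^2-1)/2$, which is positive for $n\ge3$.

*Condition (2) is not sufficient.* We adapt the "double banana" of rigidity theory. Take three disjoint cliques of size $n-1$, and join all their nodes to two nonadjacent nodes $a,b$.

Condition (2) says that twice the number of nonadjacent pairs in a set $W$ is at least $(|W|-n)^2$. Let $W$, with $|W|\ge n$, contain $k_1\ge k_2\ge k_3$ nodes of the three cliques. Put $T=k_1k_2+k_1k_3+k_2k_3$.

If $W$ misses $a$ or $b$, or if $k_1\le n-2$, then

$$(|W|-n)^2\le(k_2+k_3)^2\le2T.$$

Otherwise $k_1=n-1\ge2$, the set has $T+1$ nonadjacent pairs, and

$$(|W|-n)^2=(k_2+k_3+1)^2\le2T+2.$$

So (2) holds.

For $r=1,2,3$, choose $n-2$ rows of the $r$th clique to complete $x_a,x_b$ to a basis of $\mathbb C^n$. Let its last row be $x_a+e^{2\pi\mathrm ir/3}x_b$. For all nearby $X$, there is a unique row vector $w^{(r)}$ supported on this clique and $\{a,b\}$, with last entry $-1$ and $w^{(r)}X=0$.

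The three numbers $\overline{w^{(r)}_a}\,w^{(r)}_b$ stay close to the cube roots of unity. Some combination of them with positive coefficients $t_r$ is therefore zero. Then $\sum_rt_r(w^{(r)})^Hw^{(r)}$ is a nonzero PSD stress. Since this holds on an open set, $\nu_{\mathbb C}>n$. ■

## 7. WORKED EXAMPLE

Take $n=2$ and a complete bipartite graph. The matrices $x_u^Hx_u/\|x_u\|^2$ lie on a sphere in the three-dimensional space of Hermitian matrices of trace one. The MLE fails exactly when the convex hulls of the points from the two sides meet. This parallels the real criterion in [20].

One direction follows from (16). For the other, suppose (16) holds with nonnegative weights, not all zero, and collect them in a diagonal matrix $\Lambda$. The two sides of $\Lambda^{1/2}X$ have the same Gram matrix, so a partial isometry $C$ maps the second to the first and $C^H$ maps it back. Then

$$\Lambda^{1/2}\begin{bmatrix}I&-C\\-C^H&I\end{bmatrix}\Lambda^{1/2}$$

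is a nonzero PSD stress. The three regimes of Theorems 1 and 2 appear as follows.

| Side sizes | Conditions met | The MLE fails when | Consequence |
|---|---|---|---|
| 2 and 1 | (C1), (C2) | adjacent points coincide | It exists at all frequencies, almost surely. |
| 2 and 2 | (C1) only | two chords meet | It exists almost surely at each frequency, but fails somewhere with positive probability. |
| 2 and 3 | neither | a chord meets a triangle | It fails with positive probability at each frequency. |

In the last case, let $\Sigma=I$. The five points are independent and uniform on the sphere. Almost surely, exactly one of the ten splits into a pair and a triple has intersecting hulls, namely the Radon partition. By symmetry, the MLE fails with probability exactly $1/10$.

## 8. CONCLUSIONS

An edge count decides exactly which CGGMs can be fitted almost surely from two snapshots, or from $2m$ snapshots with $m$ attributes per node. One extra unit of slack decides whether a two-segment spectral estimate exists at all frequencies. These results concern existence, and do not imply accuracy at such small sample sizes. For general graphs and $n\ge3$ we have shown that parameter counting fails, but we have not found a replacement. We also leave open whether $\nu_{\mathbb C}(G)\le\nu_{\mathbb R}(G)$ for every graph.
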